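# The Exact Second-Order Cost of Multi-Level Remote Generation for Memoryless Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote generation, an encoder that knows a target distribution helps decoders sample from it by means of a prior and shared randomness. We study the successive-refinement form of this problem: one bit stream is broadcast, and each decoder stops listening once it holds its own prefix of a common exact sample. The sample has $n$ i.i.d. coordinates with a fixed number of layers each. It is revealed layer by layer and coordinate by coordinate, with a decoder after every symbol. We assume unlimited shared randomness, and that the information density of each layer has positive mean and finite variance. We determine exactly which continuous profiles of expected redundancy are achievable at the scale $n^{1/3}$. The answer is a rate–distortion problem in which Brownian paths must be covered from above. For one layer, it is explicit up to a universal constant $\gamma$, and the smallest redundancy that can be guaranteed to all decoders is $(3\gamma Vn)^{1/3}+o(n^{1/3})$ bits. Here $V$ is the mean conditional variance of the information density given the sample. We bound $\gamma$ within a factor of four in terms of the first zero of the Airy function.

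## I. Introduction

Many systems in machine learning communicate a random sample instead of a quantized value. The encoder knows a target distribution, the decoder knows only a prior, and the encoder points to one of many candidates that both have drawn from the prior. Often the sample is needed at several resolutions. One receiver may want a coarse version, another a finer one, and a third may wish to start working before the transmission ends. Ideally, a single broadcast would serve each of them as cheaply as a dedicated transmission. We determine how close one can come to this ideal.

The single-decoder problem, also called channel simulation, is well understood. Minimal random coding [2] produces approximate samples by importance sampling. Exact samples cost the mutual information plus a logarithmic redundancy [3], [4]. For $n$ uses of a non-singular memoryless channel, the optimal redundancy is $(\frac12+o(1))\log n$ [5], [6]. Recent work characterizes the one-shot cost up to a constant [7] and optimizes the constant in the general bound [8].

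Multi-stage versions are used in compression with diffusion models [9], [10]. There, every stage pays its own redundancy, as does every chunk into which a long sample is cut [11]. Successive refinement has been studied under distortion constraints [12], [13] and perception constraints [14]. For lossless coding of streams, Barmpalias and Lewis-Pye [15] showed that the overhead of block-by-block coding can essentially be removed.

Egger, Bitar, Wachter-Zeh, Weinberger and Gündüz [1] introduced hierarchical sampling for decoders with correlated priors. Their encoder first conveys the Gács–Körner common part of the sample and then refines it. They left open the extension to many levels and its use for successive refinement. Iterating such a scheme, even with the best single-stage codes, gives a redundancy of order $\sqrt{n\log n}$ for a non-singular memoryless channel (see Section II).

We solve this problem to second order for exact sampling from memoryless hierarchies of fixed depth, under a finite-variance assumption. Section III gives a sampler that selects all levels jointly. It needs only an upper bound on the information density that the decoders can compute as they go. Section IV contains the main result, Theorem 2, which gives the region of redundancy profiles at the scale $n^{1/3}$. Two costs compete in it:

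- The number of bits read must stay above the fluctuating information density, and any margin is wasted.
- Following the fluctuations closely makes the decoders' stopping times informative about the target, and this information must also be paid for. Later layers can refund some of it.

For one layer, the region has a closed form in terms of one constant $\gamma$. For several layers it is variational in general, and we give explicit inner and outer bounds.

Several ingredients come from earlier work. Sriramu and Wagner [5] announce a quantized likelihood ratio before sampling, and they identify leakage through the codeword length as the source of single-stage redundancy. Our sampler is analyzed by size-biasing [16], with an acceptance step in the spirit of ensemble rejection sampling [17] and importance matching [18]. The refund is a form of bits-back coding [19]. The exponent $1/3$ is familiar from branching random walks below a barrier [20], and $\gamma$ is a one-sided analogue of the Brownian coding constants of [21].

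## II. Preliminaries and System Model

**Notation.** Logarithms are binary, $[n]\triangleq\{1,\dots,n\}$, and $X^j\triangleq(X_1,\dots,X_j)$. We write $y^+\triangleq\max(y,0)$ and use $\|\cdot\|$ for the supremum norm. All alphabets are standard Borel spaces.

A *hierarchy* is a random vector $(\mathbf S,X_1,\dots,X_N)$ with $I(\mathbf S;X^N)<\infty$. The encoder observes $\mathbf S$, which specifies the target $P_{X^N|\mathbf S}$. The prior is $P_{X^N}$. At level $j$, define
$$\imath_j\triangleq\log\frac{dP_{X^j|\mathbf S}}{dP_{X^j}}(X^j),\qquad I_j\triangleq\mathbb E\,\imath_j=I(\mathbf S;X^j).$$

In a *code*, all parties share a random variable $U$ independent of $\mathbf S$. The encoder broadcasts a bit stream computed from $\mathbf S$, $U$ and private randomness. Decoder $j$ reads its first $L_j$ bits. For each value of $U$, the words at which decoder $j$ stops form a prefix-free set, and each of them has a stopping word of decoder $j-1$ as a prefix. The symbol $X_j$ is a function of $U$ and the stopping word of decoder $j$, so this decoder obtains $X^j$. We require $(\mathbf S,X^N)$ to have exactly the prescribed law. The *redundancy* of decoder $j$ is $\mathbb EL_j-I_j$. We set $L_0=\imath_0=I_0=0$.

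In the terms of [1], decoder $j$ has prior $P_{X^j}$, and $X^j$ is the Gács–Körner common part of decoders $j,\dots,N$.

A *memoryless hierarchy of depth $D$* consists of $n$ independent copies $\omega_i=(S_i,Y_{1,i},\dots,Y_{D,i})$ of a vector $\omega=(S,Y_1,\dots,Y_D)$, arranged as
$$\mathbf S=(S_1,\dots,S_n),\qquad X_{(a-1)n+i}=Y_{a,i},\qquad N=Dn.$$
Thus pass $a$ reveals layer $a$ of all coordinates in order. The case $D=1$ is symbol-by-symbol generation of the output of a memoryless channel. The block index and refinement of [1] give $D=2$. Bit planes and diffusions with a fixed noise schedule are further examples. For a set $A$ of coordinates, $S_A$ and $Y^a_A$ denote their inputs and their first $a$ layers.

Define
$$z_a\triangleq\log\frac{dP_{Y_a|S,Y^{a-1}}}{dP_{Y_a|Y^{a-1}}}(Y_a),\qquad V_a\triangleq\mathbb E\,\mathrm{Var}(z_a\mid Y^a).$$
Throughout, the law of $\omega$ is fixed and satisfies
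$$\mathbb Ez_a>0,\qquad \mathbb Ez_a^2<\infty\qquad(a\in[D]).\tag{1}$$

A continuous function $\rho:[0,D]\to[0,\infty)$ is an *achievable profile* if there are codes with
$$\limsup_{n\to\infty}\ \max_{j\in[Dn]}\left(\frac{\mathbb EL_j-I_j}{n^{1/3}}-\rho(j/n)\right)\le0.\tag{2}$$
We write $r_n$ for the infimum of $\max_j(\mathbb EL_j-I_j)$ over all codes.

As a baseline, take $D=1$ and $V_1>0$, which is the non-singular case of [5]. Cut the sequence into stages of $k$ symbols and simulate each stage optimally. A decoder must then read to the end of its stage, and each stage adds about $\frac12\log k$ bits [5], [6]. The resulting redundancy has order $k+(n/k)\log k$, which is at best of order $\sqrt{n\log n}$.

Our converse rests on a form of Kraft's inequality.

**Lemma 1.** *Let $q(\cdot\mid x^j,l^j)$ be any conditional probability density with respect to $P_{\mathbf S}$. Every code satisfies*
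$$\mathbb E\big[2^{-L_j}q(\mathbf S\mid X^j,L^j)\big]\le1.$$

*Proof.* Fix $U$. A stopping word of decoder $j$ determines $(X^j,L^j)$, and its probability given $\mathbf S$ is at most one. After integration over $P_{\mathbf S}$, a word of length $l$ therefore contributes at most $2^{-l}$. The stopping words are prefix-free, so these contributions sum to at most one. ∎

We also use the following fact. If the pairs $(S_p,Y_p)$ are independent and each $Z_p$ is a function of $Z$, then
$$I\big((S_p)_p;Z\mid(Y_p)_p\big)\ge\sum_pI(S_p;Z_p\mid Y_p).\tag{3}$$
Indeed, by independence, the $p$-th term of the chain rule equals $I(S_p;Z,S^{p-1},(Y_{p'})_{p'\ne p}\mid Y_p)$.

## III. Hierarchical Sampling on a Tree

### A. Sampling Methodology

Consider an arbitrary hierarchy. A *budget* consists of a discrete header $M$, jointly distributed with $(\mathbf S,X^N)$, and integer-valued functions $c_j=c_j(M,X^{j-1})$ such that
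$$0\le c_1\le\dots\le c_N,\qquad c_j\ge\imath_j\ \text{ almost surely}.$$
Put $d_0=0$ and $d_j=c_j+\lceil\log N\rceil$.

*1) Codebook.* The nodes at depth $j\ge1$ are the tuples $(m,k_1,\dots,k_j)$, where $m$ is a header value and the $k_i$ are positive integers. Shared randomness gives each node a label, drawn afresh from $P_{X_j|X^{j-1}}$ given the labels of its ancestors. A leaf $v=(m,k_1,\dots,k_N)$ whose path has labels $x=x^N$ is *admissible* if $k_j\le2^{d_j-d_{j-1}}$ for all $j$.

*2) Selection.* Given $\mathbf S=s$, an admissible leaf has weight
$$w(v,x)\triangleq2^{\imath_N(s,x)-d_N}\,P(M=m\mid s,x),$$
and all other leaves have weight zero. Let $Z$ be the total weight, and let $\theta(v,x)$ be the conditional expectation of $1/Z$ given that the path to $v$ has labels $x$. The encoder draws a leaf with probability $w/Z$ and accepts it with probability $1/(2\theta)$. If it rejects, or if $Z=0$, it tries a new independent codebook.

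*3) Transmission.* The encoder sends the number of the accepted codebook in unary, then $m$ with a prefix-free code, and then each $k_j$ with $d_j-d_{j-1}$ bits. The stream can be parsed because $d_j$ depends only on $m$ and on labels already decoded.

In [1], each level is selected before the candidates of the next level are examined. Here a whole path is selected at once, so budget left unused at one level remains available at the next.

**Theorem 1.** *For every hierarchy and every budget, this procedure is an exact code, and*
$$\mathbb EL_j\le\mathbb Ec_j+H(M)+\log N+4\qquad(j\in[N]).$$

*Proof.* Fix $s$ and let $\nu(v,dx)=w(v,x)P_{X^N}(dx)$. For given $m$ and $x$, exactly $2^{d_N}$ index tuples are admissible. Hence $\nu$ is a probability measure under which $(m,x)$ has law $P_{M,X^N|\mathbf S=s}$. In particular, $\mathbb EZ=1$.

Condition on the labels $x$ along $v$, and group the leaves by the number $j$ of labelled nodes that they share with $v$. Below the shared nodes, their labels are fresh draws from the prior. The group $j=0$ thus has expected weight at most one. For $\nu$-almost every $(v,x)$, each group $j\ge1$ has expected weight at most
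$$2^{-d_j}\int2^{\imath_N(s,\cdot)}\,dP_{X^N|X^j=x^j}=2^{\imath_j(s,x^j)-d_j}\le\frac1N.$$
The conditional mean of $Z$ is therefore at most 2. Jensen's inequality gives $\theta\ge1/2$, and also $\theta\le1/w<\infty$. So the acceptance probability is well defined.

The probability that $v$ has labels in $dx$, is drawn, and is accepted equals
$$P_{X^N}(dx)\,w\,\theta\cdot\frac1{2\theta}=\tfrac12\,\nu(v,dx).$$
Each codebook is thus accepted with probability $1/2$, and the accepted path has the required law. On average, the unary index costs 2 bits and the header at most $H(M)+1$ bits. The indices up to level $j$ cost $d_j\le c_j+\log N+1$ bits. ∎

### B. On the Cost of Covering a Brownian Path

Theorem 1 reduces sampling to describing an upper bound on $j\mapsto\imath_j$. In a memoryless hierarchy, this path is locally a random walk. For $f,w\in C[0,\tau]$, we therefore define
$$\Delta(f,w)\triangleq\max_{[0,\tau]}(w-f)-\frac1\tau\int_0^\tau(w-f).$$
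This is the average gap between $w$ and the lowest vertical translate of $f$ that lies above it. It is nonnegative and 2-Lipschitz in each argument.

For a standard Brownian motion $B$ on $[0,1]$, let
$$R(x)\triangleq\inf\{I(B;F):\mathbb E\Delta(F,B)\le x\},\qquad\gamma\triangleq\sup_{x>0}x^2R(x),\tag{4}$$
where $F$ ranges over random elements of $C[0,1]$. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function.

**Proposition 1.** *We have*
$$\frac{2\alpha^3}{27\ln2}\le\liminf_{x\to0}x^2R(x)\le\gamma\le\frac{8\alpha^3}{27\ln2}.$$
*In particular, $1.60\le(3\gamma)^{1/3}\le2.55$.*

The convex function $R$ is thus finite and continuous on $(0,\infty)$, and it diverges at zero.

We call a continuous piecewise linear function with zero integral a *shape*. Finitely many shapes suffice as reproductions.

**Lemma 2.** *Let $\epsilon,C>0$, and consider a tight family of laws on $C[0,\tau]$ under which $\mathbb E\|w\|^2$ is bounded. There is a measurable map $\pi$ from $C[0,\tau]$ to a finite set of shapes such that*
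$$\mathbb E\Delta(\pi(f),w)\le\mathbb E\Delta(f,w)+\epsilon$$
*for every random pair $(f,w)$ with $\mathbb E\Delta(f,w)\le C$ and with the law of $w$ in the family.*

Both statements are proved in the Appendix.

## IV. Multi-Terminal Setting

### A. The Region of Redundancy Profiles

Let $\mathbf W=(W_h)$ be the jointly Gaussian family of centered Brownian motions, indexed by square-integrable functions $h$ of $\omega$, with
$$\mathbb E[W_h(x)W_{h'}(x')]=\min(x,x')\,\mathrm{Cov}(h,h').$$
Write $\mathbf W[Y^a]$ and $\mathbf W[S,Y^a]$ for the subfamilies in which $h$ depends only on the variables shown.

Restrict $\mathbf W$ to $[0,\tau]$. A *test channel* is a random tuple of shapes $F=(F_1,\dots,F_D)$ that takes finitely many values and is jointly distributed with $\mathbf W$. Let $\mathcal G_\tau$ be the closure of the set of $(\delta,\ell)\in[0,\infty)^D\times[0,\infty)^D$ for which some test channel satisfies
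$$\mathbb E\Delta(F_a,W_{z_a})\le\delta_a,\qquad I\big(\mathbf W[S,Y^a];F^a\mid\mathbf W[Y^a]\big)\le\tau\ell_a\qquad(a\in[D]).\tag{5}$$
Put $\mathcal G\triangleq\bigcap_{\tau>0}\mathcal G_\tau$. These sets are closed, and they are convex by time sharing. Increasing a coordinate does not leave them.

**Theorem 2.** *For a memoryless hierarchy satisfying (1), a continuous profile $\rho$ is achievable if and only if there is a measurable map $u\mapsto(\delta(u),\ell(u))\in\mathcal G$ such that, for all $a\in[D]$ and almost all $u\in[0,1]$,*
$$\rho(a-1+u)\ \ge\ \delta_a(u)+\int_0^u\ell_a+\int_u^1\ell_{a-1},\tag{6}$$
*where $\ell_0=0$. The condition is necessary even if (2) holds only along a subsequence.*

In (6), $\delta_a$ is the current margin. The first integral is the information leaked about coordinates that pass $a$ has already visited. The second is the information leaked in earlier passes about the remaining coordinates. We draw explicit consequences before giving the proof.

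**Proposition 2.** *Every $(\delta,\ell)\in\mathcal G$ satisfies $\ell_a\delta_a^2\ge\gamma V_a$ for all $a$. Conversely, $(\delta,\ell)\in\mathcal G$ whenever $\delta_a>0$ and $\ell_a\ge\gamma\sum_{a'\le a}V_{a'}/\delta_{a'}^2$ for all $a$.*

*Proof.* Write $W_{z_a}=E_a+B_a$ with $E_a=W_{\mathbb E[z_a|Y^a]}$. Then $B_a$ has variance rate $V_a$ and is independent of $\mathbf W[Y^a]$. If $V_a>0$, Brownian scaling shows that its rate–distortion function on $[0,\tau]$ is $R(\delta_a/\sqrt{V_a\tau})$. By (4),
$$\sup_{\tau>0}\ \tau^{-1}R\big(\delta_a/\sqrt{V_a\tau}\big)=\gamma V_a/\delta_a^2.$$
The information in (5) is at least $I(B_a;F_a,\mathbf W[Y^a])\ge I(B_a;F_a-E_a)$. Since $\Delta(F_a,W_{z_a})=\Delta(F_a-E_a,B_a)$, the first claim follows.

For the second, generate nearly optimal reproductions $F'_a$ from the $B_a$, conditionally independently, with $F_a'=0$ if $V_a=0$. Let $F_a=\pi(F'_a+E_a)$, with $\pi$ from Lemma 2. Then $F^a$ is a function of $F_1',\dots,F_a'$ and $\mathbf W[Y^a]$. The information in (5) is therefore at most $I(\mathbf W;F'_1,\dots,F'_a)\le\sum_{a'\le a}I(B_{a'};F'_{a'})$. ∎

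For $D=1$, the two bounds describe the same closed set.

**Corollary 1.** *Let $D=1$ and $V\triangleq V_1>0$. A continuous profile $\rho$ is achievable if and only if some measurable $\delta>0$ satisfies*
$$\rho(u)\ge\delta(u)+\gamma V\int_0^u\frac{du'}{\delta(u')^2}\qquad\text{for almost all }u\in[0,1].$$

**Corollary 2.** *Under (1), the limit $\kappa=\lim_nr_n/n^{1/3}$ exists for every $D$, and*
$$3\gamma\max_aV_a\le\kappa^3\le3\gamma\sum_aV_a.$$
*In particular, for $D=1$,*
$$r_n=(3\gamma V_1n)^{1/3}+o(n^{1/3}).$$

*Proof.* For $y^3>3\gamma\sum_aV_a$, take
$$\delta_a(u)=\big(y^3-3\gamma(V_1+\dots+V_{a-1}+uV_a)\big)^{1/3}$$
and the smallest $\ell$ allowed by the second part of Proposition 2. Then (6) holds with $\rho\equiv y$.

Now let $\kappa=\liminf r_n/n^{1/3}$, which we have just bounded from above. The constant profile $\kappa$ satisfies (2) along a subsequence. By Theorem 2, it satisfies (6) and is achievable, so the limit exists.

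If $V_a>0$, put $y(u)=\kappa-\int_0^u\ell_a$. Almost everywhere $y\ge\delta_a$, and hence $(y^3)'=-3y^2\ell_a\le-3\gamma V_a$. Since $y(1)\ge0$, we obtain $\kappa^3\ge3\gamma V_a$. ∎

For example, a binary symmetric channel with uniform input and crossover probability $p$ has $V=p(1-p)\log^2\frac{1-p}p$. A Gaussian channel with Gaussian input and signal-to-noise ratio $P$ has $V=\frac{P(P+2)}{2(1+P)^2}\log^2e$.

The refund is visible when $D=2$, $S$ has a finite alphabet, and $Y_2=S$. Then $V_2=0$, and the information in (5) vanishes for $a=2$. So $\mathcal G$ is described by $\ell_1\delta_1^2\ge\gamma V_1$ alone. With $\kappa=(3\gamma V_1)^{1/3}$, the profile that equals $\kappa$ on $[0,1]$ and $\kappa(2-u)^{1/3}$ on $[1,2]$ is achievable. To second order, everything lost in the first pass is recovered in the second.

### B. From Blocks to Brownian Motion

Fix $\tau$, and let $A=[k]$ be a block with $k/n^{2/3}\to\tau$. Define $\Sigma_h\in C[0,\tau]$ by linear interpolation of
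$$\Sigma_h(i\tau/k)=n^{-1/3}\sum_{i'\le i}\big(h(\omega_{i'})-\mathbb Eh\big).$$
By Donsker's theorem, any countable family of these processes converges in law to the corresponding $W_h$. By Doob's inequality, $\mathbb E\|\Sigma_h\|^2\le4\tau\,\mathrm{Var}(h)+o(1)$.

We also need a conditional central limit theorem. Let $O$ stand for $Y^a$ or $(S,Y^a)$, and consider finitely many values $\Sigma_h(x)$ with $\mathbb E[h\mid O]=0$. Their conditional law given $O_A$ converges weakly, in probability, to the law of the $W_h(x)$. Indeed, the summands are conditionally independent and centered. The law of large numbers gives convergence of their conditional covariances, and finite variance gives the conditional Lindeberg condition in probability.

For random functions $\Phi=(\Phi_1,\dots,\Phi_D)$ in $C[0,\tau]$, depending on $n$ and jointly distributed with the block, consider the conditions
$$\limsup_n\mathbb E\Delta(\Phi_a,\Sigma_{z_a})\le\delta_a,\qquad\limsup_nI(S_A;\Phi^a\mid Y_A^a)\le\tau\ell_a\qquad(a\in[D]).\tag{7}$$

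**Lemma 3.** *(i) If (7) holds along a subsequence, then $(\delta,\ell)\in\mathcal G_\tau$.*

*(ii) If $(\delta,\ell)\in\mathcal G_\tau$ and $\epsilon>0$, then (7) can be met with $\delta_a+\epsilon$ and $\ell_a+\epsilon$, using a finite set of shapes that does not depend on $n$.*

*Proof.* (i) By Lemma 2, data processing and closedness of $\mathcal G_\tau$, we may assume that each $\Phi_a$ lies in a fixed finite set of shapes.

Let $\mathcal H_a$ be the space of square-integrable functions of $Y^a$. Let $\mathcal H'_a$ be its orthogonal complement among the functions of $(S,Y^a)$. Choose a countable set of functions that contains each $z_a$ and a dense subset of each of these spaces. Along a further subsequence, $\Phi$ and the corresponding $\Sigma_h$ converge jointly in law to a test channel $F$ and $\mathbf W$. Fatou's lemma gives the distortion bounds in (5).

Let $Q$ record finitely many comparisons of values $\Sigma_h(x)$ with nonzero rational thresholds, for chosen functions $h\in\mathcal H_a$. Let $Q'$ do the same for $h\in\mathcal H'_a$. Then
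$$I(S_A;\Phi^a\mid Y^a_A)\ge I(Q';\Phi^a\mid Y_A^a)\ge I(Q';\Phi^a,Q)-I(Q';Y_A^a).$$
The last term tends to zero by the conditional central limit theorem. The term before it converges to its Brownian counterpart, because all its variables have fixed finite ranges. Taking the supremum over the comparisons gives
$$\tau\ell_a\ge I\big((W_h)_{h\in\mathcal H'_a};F^a,\mathbf W[Y^a]\big).$$
The right side is the information in (5), since $(W_h)_{h\in\mathcal H_a'}$ and $\mathbf W[Y^a]$ are independent and together generate $\mathbf W[S,Y^a]$.

(ii) Take a test channel that meets (5) to within $\epsilon/2$. Approximate the conditional law of $F$ given $\mathbf W$, in $L^1$, by a Lipschitz function $\phi$ of finitely many values $W_h(x)$. Since $F$ has finite range, this changes the distortions and the conditional entropies of $F^a$ arbitrarily little. So assume that $\phi$ is the conditional law, and generate $\Phi$ by applying $\phi$ to the values $\Sigma_h(x)$. The distortions converge by Donsker's theorem and uniform integrability.

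For $O=Y^a$ or $O=(S,Y^a)$, split each $h$ into $\bar h=\mathbb E[h\mid O]$ and $h-\bar h$. Integrating out the Gaussian variables $W_{h-\bar h}(x)$ expresses the law of $F$ given $\mathbf W[O]$ as a continuous function $\bar\phi$ of the $W_{\bar h}(x)$. Weak convergence is uniform over functions with bounded supremum norm and Lipschitz constant. The conditional central limit theorem therefore shows that the law of $\Phi$ given $O_A$ differs from $\bar\phi$, evaluated at the $\Sigma_{\bar h}(x)$, by a quantity that tends to zero in probability. Hence
$$H(\Phi^a\mid O_A)\to H(F^a\mid\mathbf W[O]).$$
Subtracting these limits for the two choices of $O$ gives the information bound. ∎

### C. Proof of the Converse

Suppose that (2) holds along a subsequence. Fix $K$, and split $[n]$ into consecutive intervals $A_1,\dots,A_K$ of sizes $n/K+O(1)$. Let $\mathcal J_{a,p}$ consist of the levels $(a-1)n+i$ with $i\in A_p$, together with the level just before them. Define $\lambda_{0,p}=0$ and
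$$\lambda_{a,p}\triangleq I\big(S_{A_p};(L_j)_{j\in\mathcal J_{1,p}\cup\dots\cup\mathcal J_{a,p}}\mid Y^a_{A_p}\big).$$

*Step 1: Leaked information must be paid for.* Fix $a$ and $p$, and let $j_0=\min\mathcal J_{a,p}$. Let $S'$ be the inputs outside $A_p$, and let $X'$ be the symbols among $X^{j_0}$ whose coordinates lie outside $A_p$. Put
$$\Lambda\triangleq\log\frac{dP_{S'|X',L^{j_0}}}{dP_{S'|X'}}(S').$$
This variable is integrable, because the $L_j$ have finite means and hence finite entropies.

For $j\in\mathcal J_{a,p}$, the product of $P_{S'|X',L^{j_0}}$ and $P_{S_{A_p}|X^j}$ has density $2^{\imath_j+\Lambda}$ with respect to $P_{\mathbf S}$. Lemma 1 gives $\mathbb E\,2^{\imath_j+\Lambda-L_j}\le1$. We sum over $j$, apply Jensen's inequality, and bound $\mathbb E\Lambda=I(S';L^{j_0}\mid X')$ from below by (3). The result is
$$\mathbb E\max_{j\in\mathcal J_{a,p}}(\imath_j-L_j)\le\log(n+1)-\sum_{p'<p}\lambda_{a,p'}-\sum_{p'>p}\lambda_{a-1,p'}.\tag{8}$$

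The same argument with the density of $P_{\mathbf S|X^{an},L^{an}}$ gives $\sum_p\lambda_{a,p}\le\mathbb EL_{an}-I_{an}$. Along a further subsequence, the limits $\ell_{a,p}=\lim K\lambda_{a,p}/n^{1/3}$ therefore exist, and $\frac1K\sum_p\ell_{a,p}\le\|\rho\|$. Set
$$\delta_{a,p}\triangleq\max_{\frac{p-1}K\le u\le\frac pK}\rho(a-1+u)-\frac1K\sum_{p'<p}\ell_{a,p'}-\frac1K\sum_{p'>p}\ell_{a-1,p'}.$$

*Step 2: The stopping times yield a test channel.* Fix $p$ and $\tau$. Cut $A_p$ into blocks of $k=\lceil\tau n^{2/3}\rceil$ coordinates and discard the remainder. There are $(1+o(1))n^{1/3}/(K\tau)$ blocks. Choose one uniformly at random. Let $\Phi_a\in C[0,\tau]$ interpolate $n^{-1/3}(L_j-I_j)$ over its levels in pass $a$, starting from the level just before the block.

Up to an additive constant, $\Phi_a-\Sigma_{z_a}$ interpolates $n^{-1/3}(L_j-\imath_j)$. Thus $n^{1/3}\Delta(\Phi_a,\Sigma_{z_a})$ is the maximum of $\imath_j-L_j$ over these levels plus a weighted average of $L_j-\imath_j$. By (2) and (8),
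$$\limsup\mathbb E\Delta(\Phi_a,\Sigma_{z_a})\le\delta_{a,p}.$$
All blocks have the same law, so the index of the chosen block is independent of its contents. By (3), $I(S_A;\Phi^a\mid Y_A^a)$ for the chosen block is at most $\lambda_{a,p}$ divided by the number of blocks. This ratio tends to $\tau\ell_{a,p}$. Lemma 3(i) applies for every $\tau$, and so $(\delta_{\cdot,p},\ell_{\cdot,p})\in\mathcal G$.

*Step 3: Refining the partition.* Regard $\delta_{a,p}$ and $\ell_{a,p}$ as step functions on $[0,1]$. Along some sequence $K\to\infty$, the measures with densities $\ell_{a,\cdot}$ converge weakly to finite measures $\nu_a$, with $\nu_0=0$. Away from the atoms of these measures, the functions $\delta_{a,\cdot}$ converge boundedly to
$$\delta_a(u)\triangleq\rho(a-1+u)-\nu_a([0,u])-\nu_{a-1}([u,1]).$$
Since $\mathcal G$ is closed and convex, it contains $\frac1{|J|}\big(\int_J\delta,\ \nu(J)\big)$ for every interval $J\subset(0,1)$ whose endpoints are not atoms. Let $\ell_a$ be the density of the absolutely continuous part of $\nu_a$. Lebesgue's differentiation theorem gives $(\delta(u),\ell(u))\in\mathcal G$ almost everywhere. Finally, $\int_J\ell_a\le\nu_a(J)$ for every interval $J$, which gives (6). ∎

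**Remark 1.** The converse needs far fewer than $Dn$ decoders. Suppose that decoders sit only at the multiples of a divisor $d=o(n^{2/3})$ of $n$. Round the interval and block sizes to multiples of $d$, and interpolate only at those levels. This changes $\Sigma_{z_a}$ by $o(1)$ in expected supremum norm, so the proof still applies.

### D. Proof of Achievability

We insert descriptions of covering shapes into the hierarchy as extra symbols and then apply Theorem 1. The shapes are sampled like all other symbols, so they cost only the information they carry about $\mathbf S$ given the layers revealed so far. This is how the refund is obtained.

*Step 1: Step functions.* Let $(\delta,\ell)$ satisfy (6). Then each $\ell_a$ is integrable. Increasing $\delta$ to make (6) an equality, we may assume that $\delta$ is continuous.

Average $(\delta,\ell)$ over $K$ equal intervals, which keeps its values in $\mathcal G$. On the last interval, use instead
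$$\delta_a=K^{-1/3},\qquad\ell_a=\gamma K^{2/3}\sum_{a'}V_{a'}\qquad(a\in[D]),$$
which is allowed by Proposition 2. The resulting step functions satisfy (6) for every $u$, up to an error that vanishes uniformly as $K\to\infty$. This remains true if $\delta_a(u)$ is replaced by its value on an adjacent interval.

Fix $K$, $\tau\ge2$ and $\epsilon\in(0,1)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in the level. The constants $C$ depend only on $\rho$ and the law of $\omega$.

*Step 2: The enlarged hierarchy.* Let $k=\lceil\tau n^{2/3}\rceil$ and $q=\lceil n^{1/6}\rceil$. Draw a shared offset $\Theta$ uniformly from $\{0,\dots,qk-1\}$, and assign coordinate $i$ to block $\lceil(i+\Theta)/k\rceil$. The encoder completes the first and last nonempty blocks with privately generated copies of $\omega$.

Independently for each block $b$, generate shapes $(\Phi_{1,b},\dots,\Phi_{D,b})$ by Lemma 3(ii), using the value of $(\delta,\ell)$ on interval $\min\{K,\lceil Kbk/n\rceil\}$. Insert $\Phi_{a,b}$ immediately before the symbols of block $b$ in pass $a$. We call the inserted symbol together with these symbols a *segment*.

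Condition on $\Theta$. At a step $t$ of the enlarged hierarchy, let $\imath_t$ and $I_t$ refer to the original symbols revealed so far. The blocks are independent, so the information density of the enlarged hierarchy is
$$\tilde\imath_t=\imath_t+\Lambda_t,\qquad\Lambda_t=\sum_b\Lambda_{b,t}.$$
Here $\Lambda_{b,t}$ is the information density between the inputs of block $b$ and its revealed shapes, given its revealed original symbols. It is the logarithm of a ratio of two conditional probabilities of a variable with fixed finite range. Hence
$$\mathbb E\,2^{|\Lambda_{b,t}|}=O(1).\tag{9}$$
It follows that $\mathbb E\Lambda_t^2=O(n^{2/3})$. By a union bound, it also follows that the oscillation of $\Lambda_t$ over two consecutive segments has $L^2$ norm $O(\log n)$.

Consider a level $j=(a-1+u)n$ with $0<u\le1$. Blocks before the current one have revealed $a$ layers and $a$ shapes, and blocks after it have revealed $a-1$ of each. By (9), the current block and the two completed blocks contribute $O(1)$ to $\mathbb E\Lambda_j$. Lemma 3(ii) and $\Theta=o(n)$ give
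$$\mathbb E\Lambda_j\le n^{1/3}\Big(\int_0^u\ell_a+\int_u^1\ell_{a-1}+\epsilon+o(1)\Big).\tag{10}$$

*Step 3: Covering the information density.* In segment $(a,b)$, write $\Phi=\Phi_{a,b}$, and let $\Sigma$ be the process $\Sigma_{z_a}$ of block $b$. Let $x_t\in[0,\tau]$ be the position in the block reached at step $t$. Then
$$\imath_t-I_t=\zeta+n^{1/3}\Sigma(x_t),$$
where $\zeta$ is constant on the segment. Let $\mu$ be the smallest integer multiple of $n^{1/3}/\tau$ with
$$\mu\ge\zeta+\max_t\Lambda_t+n^{1/3}\max(\Sigma-\Phi),$$
where $t$ ranges over the segment. Define
$$\beta_t\triangleq I_t+\mu+n^{1/3}\Phi(x_t),\qquad g_t\triangleq\beta_t-\tilde\imath_t.$$
With $G\triangleq\Phi-\Sigma+\max(\Sigma-\Phi)\ge0$, we have
$$0\le g_t\le n^{1/3}\big(G(x_t)+1/\tau\big)+\max_{t'}\Lambda_{t'}-\Lambda_t.$$
In particular, $\mathbb E[g_t^2\mid\Theta]=O(n^{2/3})$.

The average of $\mathbb EG$ over the $k$ positions of a block is $\mathbb E\Delta(\Phi,\Sigma)+o(1)$. The offset spreads a given coordinate uniformly over $qk$ positions, which lie in at most $q+1$ blocks. Averaging over $\Theta$ therefore gives
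$$\mathbb Eg_j\le n^{1/3}\big(\delta_a^*(u)+\epsilon+1/\tau+o(1)\big),\tag{11}$$
where $\delta_a^*(u)$ is the largest value of $\delta_a$ on the interval containing $u$ and its neighbors. At the end of a pass only the last interval is used, so there (11) holds with $K^{-1/3}$ in place of $\delta_a^*(u)$.

*Step 4: The header.* Let $M$ list the shifts $\mu$ of all segments. Shapes have zero integral, so
$$\max(\Sigma-\Phi)=\Delta(\Phi,\Sigma)+\frac1\tau\int_0^\tau\Sigma.$$
For consecutive segments, $|\zeta-\zeta'|\le n^{1/3}(\|\Sigma\|+\|\Sigma'\|)$. Hence the first shift and all differences of consecutive shifts have mean absolute value at most $C\sqrt\tau\,n^{1/3}$ for large $n$.

An integer random variable with mean absolute value $y$ has entropy at most $\log(1+y)+3$. There are at most $D(n/k+2)$ segments, so
$$H(M\mid\Theta)\le C\,n^{1/3}\,\frac{\log\tau}\tau.\tag{12}$$

*Step 5: Making the budget monotone.* Put $\beta_0=g_0=0$ and $c_t=\lceil\max_{t'\le t}\beta_{t'}\rceil$. At an original symbol, $c_t$ is determined by $M$ and the preceding steps.

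At an inserted symbol, $\beta_t$ depends on the shape about to be revealed. There we use a different upper bound. Let $t-1$ be the preceding step, so that $\imath_t=\imath_{t-1}$. Let $\xi$ be the smallest nonnegative integer that is at least $\Lambda_t-\Lambda_{t-1}$ for all inserted steps $t$. By (9), $\mathbb E\xi=O(\log n)$. Add $\xi$ to the header, and use the budget $c_{t-1}+\xi$ at inserted steps and $c_t+\xi$ at original symbols. This is a budget for the enlarged hierarchy in the sense of Section III.

It remains to compare $c_j$ with $\beta_j$ at an original level $j$. For large $n$, $\beta$ increases within each segment, because $\mathbb Ez_a>0$ and the shapes are Lipschitz. Only the last levels $i<j$ of earlier segments, and level 0, can therefore raise $c_j$.

If $i$ is 0 or ends a pass, we use
$$\beta_i-\beta_j\le g_i+(\tilde\imath_i-\tilde\imath_j)^+.$$
The last term has mean at most $\log e$, since $\mathbb E\,2^{\tilde\imath_i-\tilde\imath_j}\le1$.

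For the other $i$, let $\eta=\frac12\min_a\mathbb Ez_a$ and use
$$\beta_i-\beta_j\le(-\Lambda_j)^++\max_{i'\le j}\big(\imath_{i'}-\imath_j+\eta(j-i')\big)+\big(\Lambda_i+g_i-\eta(j-i)\big)^+.$$
The first two terms do not depend on $i$. The first has mean at most $\log e$, since $\mathbb E\,2^{-\Lambda_j}\le1$. The second is bounded by a sum of at most $D$ maxima of random walks, one for each pass. These walks have negative drift and finite variance, so their maxima have finite means [22].

For the third term, use $(y-x)^+\le y^2/(4x)$ and the second-moment bounds above. A level that does not end a pass ends a segment with probability $1/k$. The expected sum of the third terms is therefore at most
$$\sum_{i<j}\frac1k\cdot\frac{O(n^{2/3})}{j-i}=O(\log n).$$
Together with (11) at the ends of passes, this gives
$$\mathbb Ec_j\le\mathbb E\beta_j+Dn^{1/3}\big(K^{-1/3}+\epsilon+1/\tau+o(1)\big).\tag{13}$$

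*Step 6: The code.* Apply Theorem 1 to the enlarged hierarchy for each value of $\Theta$, and let the decoders discard the inserted symbols from their outputs. This is an exact code for the original hierarchy. Since $\mathbb E\beta_j=I_j+\mathbb E\Lambda_j+\mathbb Eg_j$, Step 1 and (10)–(13) yield
$$\frac{\mathbb EL_j-I_j}{n^{1/3}}\le\rho(j/n)+\epsilon_K+C\Big(\epsilon+\frac{\log\tau}\tau\Big)+o(1),$$
where $\epsilon_K\to0$ as $K\to\infty$. A diagonal choice of $K$, $\tau$ and $\epsilon$ gives (2). ∎

## V. Conclusion

We characterized the second-order cost of exact multi-level remote generation for memoryless hierarchies of fixed depth satisfying (1). At the scale $n^{1/3}$, the redundancy is the sum of the margin above the information density and the information revealed by the decoders' stopping times. Selecting a whole path in a tree of candidates attains every trade-off between the two that the converse permits.

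We have not found the exact value of $\gamma$, nor a closed form for $\mathcal G$ in general when $D\ge2$. Our encoder sees the whole target in advance and searches an exponentially large tree. The corresponding regions for causal or efficient encoders, and for decoders whose common parts form a branching tree, are natural next questions.

## Appendix

### A. Proof of Lemma 2

Divide $[0,\tau]$ into $q$ equal cells. Let $\Pi f$ interpolate the cell averages of $f$ linearly between the cell midpoints, and let it be constant on the two outer half-cells. The operator $\Pi$ is linear and monotone, and it preserves constants and integrals. Hence
$$\Delta(\Pi f,w)\le\Delta(f,w)+\|w-\Pi w\|.$$
By tightness and the moment bound, we can choose $q$ so that $\mathbb E\|w-\Pi w\|\le\epsilon/3$ throughout the family.

Let $\hat f$ be $\Pi f$ minus its mean value, which leaves the distortion unchanged. The nonnegative function $f-w+\max(w-f)$ has mean value $\Delta(f,w)$, so its cell averages lie in $[0,q\Delta(f,w)]$. Therefore $\|\hat f\|\le q\Delta(f,w)+2\|w\|$.

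Replace $\hat f$ by zero when $\|\hat f\|>C'$. This event has probability $O(1/C')$, and on it the new distortion is at most $2\|w\|$. By the Cauchy–Schwarz inequality, the replacement costs at most $\epsilon/3$ for large $C'$. The remaining functions lie in a compact set of shapes. Rounding them to a finite net of radius $\epsilon/6$ completes the construction. ∎

### B. Proof of Proposition 1

We work in nats. Let $\psi(y)$ be proportional to $\mathrm{Ai}(y-\alpha)$ on $(0,\infty)$, with $\int\psi^2=1$. It is the Dirichlet ground state of $-\partial^2+y$, with eigenvalue $\alpha$. Its energy is stationary under dilations, which gives
$$\int\psi'^2=\alpha/3,\qquad\int y\psi^2=2\alpha/3.$$

*Upper bound.* Dilate $\psi$ so that the density $\psi^2$ has mean $x$. Then $\int\psi'^2=4\alpha^3/(27x^2)$. Let $B'$ be a Brownian motion independent of $B$. Starting from an independent $G_0$ with density $\psi^2$, solve
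$$dG=2(\psi'/\psi)(G)\,dt+dB'-dB.$$
This is a rescaled Ferrari–Spohn diffusion [23]. Its scale function $\int\psi^{-2}$ diverges at both ends of $(0,\infty)$, so $G$ stays in that interval. Its stationary density is $\psi^2$.

Put $F=B+G-G_0$. Then $\Delta(F,B)=\int G-\min G$ has mean at most $x$. The pair $(B,F)$ is the Brownian motion $(B,B')$ plus the adapted drift $(0,2(\psi'/\psi)(G))$. The relative entropy of such a process with respect to Wiener measure is at most half the expected energy of its drift [24]. Hence
$$I(B;F)\le\frac12\int(2\psi'/\psi)^2\psi^2=\frac{8\alpha^3}{27x^2}.$$

*Lower bound.* Let $x<1/2$ and $\mathbb E\Delta(F,B)\le x$. Apply Lemma 2 with $\epsilon=x^2$, and shift $\pi(F)$ by the smallest multiple of $x^2$ that places it above $B$. The shift has bounded mean absolute value, so its entropy is $O(\log(1/x))$. We obtain a countably valued piecewise linear function $G\ge B$ with
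$$\mathbb E\int_0^1(G-B)\le x+2x^2,\qquad I(B;G)\le I(B;F)+O(\log(1/x)).$$
For $\lambda\ge1$, the Donsker–Varadhan inequality, applied given each value of $G$, yields
$$I(B;G)+\lambda\,\mathbb E\int_0^1(G-B)\ge-\sup_g\ln Z(g),$$
where $g$ ranges over piecewise linear functions and
$$Z(g)\triangleq\mathbb E\Big[e^{-\lambda\int_0^1(g-B)}\,\mathbf 1\{g\ge B\}\Big].$$

We bound $Z(g)$ by splitting $[0,1]$ at the times $x$ and $1-x$.

- At time $x$, the weighted density of $g-B$ has mass at most one and is bounded by $(2\pi x)^{-1/2}$. Its $L^2$ norm is thus at most $x^{-1/4}$.
- On $[x,1-x]$, this density evolves under $\frac12\partial^2-g'(t)\partial-\lambda y$ with a Dirichlet condition at zero. The first-order term is skew-symmetric. The smallest eigenvalue of $-\frac12\partial^2+\lambda y$ is $E\lambda^{2/3}$, where $E=2^{-1/3}\alpha$. The $L^2$ norm is therefore multiplied by at most $e^{-(1-2x)E\lambda^{2/3}}$.
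- From a gap $y$ at time $1-x$, the remaining weight is at most $\mathbb E[e^{-\lambda x(y+\xi)}\mathbf 1\{y+\xi\ge0\}]$. Here $\xi$ is the time average of the increment of $g-B$ after time $1-x$, and it does not depend on $y$. By Minkowski's inequality, this function of $y$ has $L^2$ norm at most $(2\lambda x)^{-1/2}$.

The Cauchy–Schwarz inequality now gives $-\ln Z(g)\ge(1-2x)E\lambda^{2/3}-O(\log(1/x))$, uniformly in $g$. Choosing $\lambda=(2E/(3x))^3$, we obtain
$$I(B;F)\ge\frac{4E^3}{27x^2}-O(1/x)=\frac{2\alpha^3}{27x^2}-O(1/x).\qquad∎$$
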